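\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\ket#1{| #1 \rangle}
\def\bra#1{\langle #1 |}
\def\kb#1#2{|#1\rangle\!\langle #2 |}
\def\bk#1#2{\langle #1 |#2\rangle}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exa}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\C}{{\mathbb C}}
\renewcommand{\H}{{\mathcal H}}
\newcommand{\cS}{{\mathcal S}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Excess Dimension and Distinguishability]{Excess Dimension and One-Way Distinguishability of Quantum Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If orthogonal product states can be distinguished by local operations and one-way classical communication, then the sender's dimension $d$ is at least the chromatic number $\chi$ of the receiver's graph. Kribs, Mintah, Nathanson and Pereira studied the case $d=\chi$. We investigate how much of its structure survives when $d=\chi+k$. For $d\ge 4^{(k+2)^2}$, we prove that some closed neighborhood in the sender's graph is $(k+1)$-colorable in the receiver's graph, and that at least $d/(k+1)$ of the sender's states are mutually orthogonal. Kneser graphs show that both bounds are sharp. For all $d$, we prove that $d^2-\chi(\chi-1)$ possible messages suffice, and for $\chi\ge2$ and $k\ge5$ we construct states that come within $2k$ of this bound. In particular, for each $d\ge7$ there are $2d-2$ one-way distinguishable product states that require at least $(d-1)^2+1$ possible messages.
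\end{abstract}

\maketitle

\section{Introduction}

Two parties who share a quantum system but cannot exchange quantum information must measure it with local operations and classical communication (LOCC). These measurements can tell apart any two orthogonal pure states \cite{walgate}, yet they fail on certain orthonormal bases of product states \cite{nonlocality}. In one-way LOCC, Alice measures first and sends her outcome to Bob, who must then identify the state.

Kribs, Mintah, Nathanson and Pereira \cite{vector,chordal} approached the one-way problem for product states through the graphs $G_A$ and $G_B$ that record which of Alice's states, and which of Bob's, are non-orthogonal. They showed in \cite{chordal} that the chordal graphs are exactly those that guarantee success. They also examined the situation in which Alice's dimension $d$ is as small as a successful protocol allows, namely the chromatic number $\chi$ of $G_B$. Their argument shows that Alice must then measure in an orthonormal basis made up of her own states. Three things follow. Some closed neighborhood in $G_A$ contains no edge of $G_B$, Alice holds $d$ mutually orthogonal states, and $d$ possible messages suffice. The recent sequel \cite{twoway} turns to two-way protocols. We know of no earlier work on what becomes of these three conclusions as $d-\chi$ grows.

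In this paper we write $d=\chi+k$ and extend each conclusion. If $d\ge4^{(k+2)^2}$, then some closed neighborhood in $G_A$ is $(k+1)$-colorable in $G_B$ (Theorem~\ref{nbhd}), and Alice holds at least $d/(k+1)$ mutually orthogonal states (Theorem~\ref{alpha}). Both bounds are attained for every $k$. The first gives a sharp lower bound on dimension: if every closed neighborhood needs $s\ge2$ colors and $\chi\ge4^{s^2}$, then one-way discrimination requires $d\ge\chi+s-1$. For complementary graphs, the case $s=2$ is the simplicial vertex obstruction of \cite{chordal}. With no restriction on $d$, we show that $d^2-\chi(\chi-1)$ messages suffice (Theorem~\ref{upper}), and that this is optimal to within $2k$ whenever $\chi\ge2$ and $k\ge5$ (Theorem~\ref{lower}). Product states can therefore require almost $2\log_2d$ bits of one-way communication, the number used to teleport Alice's whole system \cite{teleport}.

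Section~2 sets up the notation. Section~3 proves the two bounds on the graphs, and Section~4 treats the number of messages. Each of these two sections ends with examples. Those in Section~3 also show that some of the further assertions in \cite{chordal} about minimum dimension need to be amended.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional, and kets other than states need not be normalized. Throughout,
\[
\cS=\{\ket{a_v}\otimes\ket{b_v}\}_{v\in V}\subset\H_A\otimes\H_B
\]
is an orthonormal set of product states and $d=\dim\H_A$. Following \cite{vector}, distinct $u,v\in V$ are adjacent in $G_A$ if $\bk{a_u}{a_v}\ne0$, and in $G_B$ if $\bk{b_u}{b_v}\neq0$. Orthogonality says that $G_A$ is a subgraph of the complement $\overline{G_B}$. Bob's states can realize any graph: if $M$ is its adjacency matrix, take states with Gram matrix $I+\epsilon M$ for small $\epsilon>0$.

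We call $U\subseteq V$ {\it stable} if it contains no edge of $G_B$. We write $\chi(U)$ for the least number of stable sets that cover $U$, and $\chi=\chi(V)$. The {\it closed neighborhood} of $u$ is always taken in Alice's graph:
\[
N[u]=\{v\in V:\bk{a_u}{a_v}\neq0\}.
\]
The independence number $\alpha(G_A)$ is the largest number of mutually orthogonal Alice states. If $G_A=\overline{G_B}$, then stable sets are the cliques of $G_A$, and $\chi(N[u])=1$ means that $u$ is a simplicial vertex.

Suppose Alice applies a positive operator valued measure (POVM) $\{E_j\}$. Bob's states are unaffected, so he can finish with certainty exactly when each set $\{v:E_j\ket{a_v}\ne0\}$ is stable. We call such a POVM {\it successful}, and we call $\cS$ {\it distinguishable} if one exists. Thus distinguishability always refers to one-way LOCC with Alice going first.

\begin{defn}
A nonzero vector $x\in\H_A$ is \emph{admissible} if the set $V_x=\{v:\bk{x}{a_v}\ne0\}$ is stable. A \emph{frame} for $\cS$ is a finite set $X$ of pairwise non-parallel admissible vectors with $\sum_{x\in X}\kb{x}{x}=I$. The \emph{support} of $v$ in $X$ is $X_v=\{x\in X:\bk{x}{a_v}\ne0\}$, and we put $F_v=\spn X_v$.
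\end{defn}

Every nonzero vector in the range of an element of a successful POVM is admissible. By the spectral theorem, $\cS$ is therefore distinguishable if and only if it has a frame. Since $\ket{a_u}=\sum_{x\in X}\bk{x}{a_u}\ket{x}$ lies in $F_u$, we have
\begin{equation}\label{disjoint}
u\sim v\text{ in }G_B\ \Longrightarrow\ X_u\cap X_v=\emptyset\ \Longrightarrow\ a_v\perp F_u\ \Longrightarrow\ a_v\perp a_u .
\end{equation}
The following coloring argument comes from the proof of \cite[Theorem~4]{chordal}.

\begin{lem}\label{pivot}
Let $W\subseteq F$ be subspaces of $\H_A$, with $F$ spanned by admissible vectors. Then
\[
\chi(\{v:a_v\perp W,\ a_v\not\perp F\})\le\dim F-\dim W .
\]
In particular, if $\cS$ has a frame, then $\chi\le d$ and $\chi(N[u])\le\dim F_u$ for every $u$.
\end{lem}

\begin{proof}
Choose $\dim F-\dim W$ admissible vectors $x$ that span $F$ together with $W$. Their sets $V_x$ give the required cover. For the last statement take $W=0$, with $F=\H_A$ or $F=F_u$.
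\end{proof}

\begin{defn}
The \emph{excess} of a distinguishable set $\cS$ is the nonnegative integer $\ex(\cS)=d-\chi$.
\end{defn}

We will often pass to a smaller system. For a subspace $F\subseteq\H_A$, let $V^F=\{v:a_v\perp F\}$, and let $\cS^F$ be the corresponding (possibly empty) set of states, regarded in $F^\perp\otimes\H_B$. Given a frame $X$, project its vectors onto $F^\perp$, discard zeros, and merge parallel vectors by adding their rank one operators. This gives a frame $X^F$ for $\cS^F$. We say that $x\in X$ {\it lies over} $y\in X^F$ if the projection of $x$ is a nonzero multiple of $y$. In that case
\begin{equation}\label{over}
V_x\cap V^F=V_y\cap V^F .
\end{equation}

Finally, a {\it circuit} of a frame is a minimal linearly dependent subset. Every circuit has at least three elements.

\section{Excess Dimension and Graph Structure}

Any basis chosen from a frame colors $G_B$ with $d$ colors. We will show that linear dependencies in the frame allow us to save colors, so that a small excess leaves room for few dependencies. The savings rest on the observation behind Kneser's coloring \cite{kneser}: two subsets that each contain a majority of a given set must meet. Finding states with disjoint supports is related to finding disjoint cocircuits in a matroid, which was studied under excluded minor hypotheses in \cite{ggw}; we do not use those results.

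A single circuit saves one color.

\begin{lem}\label{short}
If $F$ is the span of a circuit of a frame for $\cS$, then $\ex(\cS^F)\le\ex(\cS)-1$.
\end{lem}

\begin{proof}
Let the circuit be $x_1,\dots,x_m$. Any $m-1$ of these vectors form a basis of $F$, so each $v\notin V^F$ belongs to at least two of the sets $V_{x_j}$. Consider the vertices outside $V^F$ that are not covered by $V_{x_1},\dots,V_{x_{m-3}}$. Each belongs to at least two of the last three sets, so any two of them lie in a common stable set. They therefore form a stable set. Hence
\[
\chi\le\chi(V^F)+m-2=\chi(V^F)+\dim F-1,
\]
which is the claim.
\end{proof}

If the circuit is long, this step discards too much of the space. In that case we save several colors at once, using vectors in general position. Put
\[
t_g=2^{g(g+1)}\qquad(g\ge0).
\]

\begin{lem}\label{position}
Let $g\geq1$. Any list of at least $t_g$ nonzero vectors in a space of dimension at most $g$ has, for some $b\ge1$, a sublist of $2b+1$ vectors that lie in a $b$-dimensional subspace and of which any $b$ are linearly independent.
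\end{lem}

\begin{proof}
Take the least $b\ge1$ such that some $b$-dimensional subspace $L$ contains at least $t_b$ entries of the list. If $b=1$, take any three of these entries. Otherwise choose entries in $L$ one at a time. After $j\le2b$ choices, the next entry must avoid the spans of the subsets of size $\min\{j,b-1\}$ of those already chosen. There are fewer than $4^b$ such spans, and by minimality of $b$ each contains fewer than $t_{b-1}$ entries. Since $4^bt_{b-1}=t_b$, a choice is available.
\end{proof}

\begin{lem}\label{long}
Let $g\ge0$, and let $X$ be a frame for $\cS$ with $|X|\ge d+g$ in which every circuit has at least $t_g$ elements. Then there are a subset $Y\subseteq X$ with $|Y|\ge d-2g$ and a list of $d-g$ stable sets covering $V$, with an entry $V_x$ for each $x\in Y$.
\end{lem}

\begin{proof}
Choose a spanning subset $E\subseteq X$ of size $d+g$. The linear relations among its vectors form a $g$-dimensional subspace of $\C^E$. Write a basis of this subspace as the rows of a matrix, and let $h_x\in\C^g$ be the column indexed by $x\in E$. Then
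\begin{equation}\label{check}
\sum_{x\in E}\bk{a_v}{x}\,h_x=0\qquad\text{for all }v\in V.
\end{equation}
For any nonzero linear functional $\lambda$ on $\C^g$, the numbers $\lambda(h_x)$ are the coefficients of a nontrivial relation on $E$, so at least $t_g$ of them are nonzero. Thus every proper subspace of $\C^g$ omits at least $t_g$ of the $h_x$.

We may therefore apply Lemma~\ref{position} repeatedly, each time in the quotient by the subspace found so far. We obtain subspaces
\[
0=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_m=\C^g,\qquad b_j=\dim(K_j/K_{j-1}),
\]
and sets $T_j\subseteq E$ of size $2b_j+1$. The vectors $h_x$ with $x\in T_j$ lie in $K_j\setminus K_{j-1}$, and any $b_j$ of them are independent modulo $K_{j-1}$. The sets $T_j$ are disjoint and have $2g+m$ elements in total. Hence $Y=E\setminus\bigcup_jT_j$ has $d-g-m\ge d-2g$ elements.

Let $v$ be a vertex whose support misses $Y$. As $E$ spans $\H_A$, its support meets some $T_j$. Put $v$ in $U_j$ for the largest such $j$. Modulo $K_{j-1}$, equation \eqref{check} is a nontrivial relation among the $h_x$ with $x\in X_v\cap T_j$. It follows that $|X_v\cap T_j|\ge b_j+1$. Any two vertices of $U_j$ thus have intersecting supports, and $U_j$ is stable by \eqref{disjoint}. The sets $V_x$ for $x\in Y$, together with $U_1,\dots,U_m$, form the required list.
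\end{proof}

The two lemmas show that every frame of a set with small excess is close to an orthonormal basis. For $k=0$, the next result says that it is one, which recovers \cite[Theorem~4(1)]{chordal}.

\begin{thm}\label{structure}
Let $X$ be a frame for $\cS$, suppose $\ex(\cS)\le k$, and put $t=t_{k+1}$. There is a subspace $F$, spanned by at most $kt$ vectors of $X$, such that every circuit of $X^F$ has at least $t$ elements and
\[
|X^F|\le\dim F^\perp+k .
\]
\end{thm}

\begin{proof}
Start with $F=0$. While $X^F$ has a circuit with fewer than $t$ elements, enlarge $F$ by adjoining one vector of $X$ lying over each element of that circuit. By Lemma~\ref{short}, each step lowers $\ex(\cS^F)$, so there are at most $k$ steps. If at the end $|X^F|\ge\dim F^\perp+k+1$, then Lemma~\ref{long} with $g=k+1$ gives $\ex(\cS^F)\ge k+1$, a contradiction.
\end{proof}

We now come to the main result of this section. The dimension of $F$ may be far larger than $k$, so Theorem~\ref{structure} alone does not give a sharp bound. The additional point is that each direction of $F$ shared by many outcomes saves one more color.

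\begin{thm}\label{nbhd}
Let $\cS$ be distinguishable, with $\ex(\cS)\le k$ and $d\ge4^{(k+2)^2}$. Then some vertex $u$ satisfies $\chi(N[u])\le k+1$.
\end{thm}

\begin{proof}
Fix a frame $X$ and take $F$ and $t$ from Theorem~\ref{structure}. Put $\rho=\dim F\le kt$, and write $|X^F|=d-\rho+b$, so that $0\le b\le k$. Apply Lemma~\ref{long} to $\cS^F$ with $g=b$. It gives a set $Y\subseteq X^F$ with $|Y|\ge d-\rho-2k$, and a cover of $V^F$ by $d-\rho-b$ stable sets with an entry $V_y\cap V^F$ for each $y\in Y$.

For $y\in Y$, let $L_y$ be the span of the vectors of $X$ that lie over $y$, and let $W_y=L_y\cap F$. Then $\dim L_y=\dim W_y+1$. Choose disjoint sets $P_1,\dots,P_\rho\subseteq Y$ in turn, each of size at most $\rho$, such that
\[
\sum_{y\in P_j}W_y=\sum_{y\in Y\setminus(P_1\cup\dots\cup P_{j-1})}W_y .
\]
This is possible because the right side has dimension at most $\rho$. Put
\[
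P=\bigcup_jP_j,\qquad R=Y\setminus P,\qquad W=\sum_{y\in R}W_y,\qquad r=\dim W .
\]
Then $W\subseteq\sum_{y\in P_j}L_y$ for every $j$. Moreover,
\[
d\ge(k+1)^2t^2\ge\rho^2+\rho+4k+2,
\]
so $|R|\ge2k+2$.

We claim that if $V^F$ is covered by a list of $q$ stable sets with an entry $V_y\cap V^F$ for each $y\in P$, then
\begin{equation}\label{extend}
\chi\le q+\rho-r .
\end{equation}
By Lemma~\ref{pivot}, the vertices outside $V^F$ with $a_v\perp W$ are covered by $\rho-r$ further stable sets. We will absorb the vertices with $a_v\not\perp W$ into the given list. By Lemma~\ref{pivot} again, they can be partitioned into stable sets $I_1,\dots,I_\rho$. If $v\in I_j$, then $a_v$ is not orthogonal to $\sum_{y\in P_j}L_y$, so $v\in V_x$ for some $x\in X$ lying over some $y\in P_j$. Add $v$ to the entry indexed by this $y$. The original members of that entry lie in $V_x$ by \eqref{over}, so none is adjacent to $v$ in $G_B$. Since $P_1,\dots,P_\rho$ are disjoint, all vertices added to that entry come from the one stable set $I_j$. Each entry thus remains stable, which proves \eqref{extend}.

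Applying \eqref{extend} to the cover from Lemma~\ref{long} gives $d-k\le\chi\le d-b-r$. Hence
\begin{equation}\label{budget}
b+r\le k .
\end{equation}
Now choose $T\subseteq R$ with $|T|=2(k-r)+2$. Let $U$ consist of the vertices of $V^F$ whose support in $X^F$ is contained in $T$. The set $U$ and the sets $V_y\cap V^F$ for $y\in X^F\setminus T$ cover $V^F$. If $U$ were stable, then \eqref{extend} and \eqref{budget} would give
\[
\chi\le\bigl(d-\rho+b-|T|+1\bigr)+\rho-r=d+b+r-2k-1\le d-k-1,
\]
which is false. So $U$ contains an edge of $G_B$. Its ends have disjoint supports inside $T$, and one of them, $u$, has a support $T_u$ of size at most $k-r+1$.

Since $a_u\perp F$, the support $X_u$ consists of the vectors lying over elements of $T_u$. Thus $F_u=\sum_{y\in T_u}L_y$. Each $W_y$ with $y\in T_u$ is contained in $W$, so $\dim F_u\le r+|T_u|\le k+1$. Lemma~\ref{pivot} completes the proof.
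\end{proof}

\begin{cor}\label{dimension}
Let $s\ge2$. Suppose that $\chi\ge4^{s^2}$ and that $\chi(N[u])\ge s$ for every vertex $u$. If $\cS$ is distinguishable, then
\[
\dim\H_A\ge\chi+s-1 .
\]
\end{cor}

\begin{proof}
Otherwise $\ex(\cS)\le s-2$. As $d\ge\chi\ge4^{s^2}$, Theorem~\ref{nbhd} applies with $k=s-2$ and gives a contradiction.
\end{proof}

We next extend the inequality $\alpha(G_A)\ge d$, proved in \cite[Theorem~4]{chordal} for excess zero. The threshold below is smaller than $4^{(k+2)^2}$.

\begin{thm}\label{alpha}
Let $\cS$ be distinguishable, with $\ex(\cS)\le k$ and $d\ge(k+1)t_{k+1}$. Then
\[
\alpha(G_A)\ge\left\lceil\frac{d}{k+1}\right\rceil .
\]
\end{thm}

\begin{proof}
We use induction on $k$. Fix a frame $X$ and put $t=t_{k+1}$. Suppose first that $X$ has a circuit with fewer than $t$ elements, and let $F$ be its span. By Lemma~\ref{short} we have $k\ge1$ and $\ex(\cS^F)\le k-1$. Also $\dim F^\perp\ge d-t\ge kt_k$. The induction hypothesis for $\cS^F$ gives
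\[
\alpha(G_A)\ge\frac{d-t}{k}\ge\frac d{k+1}.
\]

Suppose now that there is no such circuit, as is always the case when $k=0$. Lemma~\ref{long} with $g=k+1$ shows that $|X|=d+b$ with $0\le b\le k$. Let $T\subseteq X$ have $k+b+2$ elements. The vertices whose support is not contained in $T$ are covered by $|X\setminus T|=d-k-2\le\chi-2$ stable sets. The remaining vertices therefore do not form a stable set. So $T$ contains two disjoint supports, and the smaller has at most $k+1$ elements.

Repeat the following step while at least $k+b+2$ elements of $X$ are unused: find two disjoint supports as above among the unused elements, select the smaller, and mark its elements as used. Let $j$ be the number of steps, which is positive since $d\ge k+2$. When we stop,
\[
d+b-j(k+1)\le k+b+1,
\]
so $j+1\ge d/(k+1)$. The $j$ selected supports and the unselected support from the last step are pairwise disjoint. By \eqref{disjoint}, they belong to $j+1$ mutually orthogonal Alice states.
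\end{proof}

\subsection{Applications and Examples}

One family of states attains both bounds. The Kneser graph $KG(n,s)$ has the $s$-element subsets of $\{1,\dots,n\}$ as vertices, with disjoint subsets adjacent. Lov\'asz \cite{lovasz} proved that its chromatic number is $n-2s+2$ whenever $n\ge2s$.

\begin{exa}\label{kneserex}
{\rm
Let $k\ge0$ and $d\ge k+2$, and put $n=d+k$. Define
\[
\H_A=\Bigl\{f\in\C^n:\sum_{j=1}^nj^pf(j)=0\text{ for }0\le p<k\Bigr\}.
\]
Any $k$ columns of this Vandermonde system are independent. Hence $\dim\H_A=d$, and for each $(k+1)$-element set $J$ there is a vector $a_J\in\H_A$ that is nonzero exactly on $J$. Give $\H_A$ the inner product $\sum_jw_j\overline{f(j)}g(j)$, where all $w_j>0$. If $J$ meets $J'$, then $\bk{a_J}{a_{J'}}$ is a nonzero linear form in the weights. We choose weights at which none of these forms vanishes, and then normalize the $a_J$. Give Bob states with $G_B=KG(n,k+1)$, so that $G_A=\overline{G_B}$.

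Define $x_j\in\H_A$ by $\bk{x_j}{f}=\sqrt{w_j}f(j)$. Then $\sum_j\kb{x_j}{x_j}=I$, and $V_{x_j}=\{J:j\in J\}$ is stable. So the states are distinguishable. By Lov\'asz's theorem, $\chi=n-2k=d-k$, and the excess is exactly $k$. We have
\[
\alpha(G_A)=\left\lfloor\frac{d+k}{k+1}\right\rfloor=\left\lceil\frac d{k+1}\right\rceil .
\]
If $n\ge(k+1)^2$, then each $N[J]$ contains $k+1$ pairwise disjoint sets, one through each point of $J$, and so $\chi(N[J])\ge k+1$. Thus Theorem~\ref{nbhd}, Corollary~\ref{dimension} and Theorem~\ref{alpha} are sharp throughout their ranges. A single extra dimension can already halve $\alpha(G_A)$.
}
\end{exa}

\begin{exa}\label{bipartite}
{\rm
Let $2\le s\le c$, and let $G$ be the complete bipartite graph $K_{s,c}$. Orient its edges arbitrarily. Let $a_v$ be the normalized signed incidence vector of the vertex $v$, with coordinates indexed by the edges, and let $\H_A$ be the span of these vectors. Since $G$ is connected, $d=s+c-1$. We have $G_A=G$, and we give Bob states with $G_B=\overline G$, so that $\chi=c$.

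The coordinate measurement, compressed to $\H_A$, is successful because each outcome leaves only the two ends of an edge. Every closed neighborhood is a star with at least $s$ leaves, so $\chi(N[u])\ge s$. Hence $d=\chi+s-1$ is attained for every $\chi\ge s$.
}
\end{exa}

The size condition in Corollary~\ref{dimension} can be dropped if $\chi$ is replaced by a smaller parameter considered in \cite{chordal}. The Haemers number $\eta(\overline{G_B})$ \cite{haemers} is the least rank of a complex matrix indexed by $V$ whose diagonal entries are nonzero and whose entries vanish on the edges of $G_B$. It lies between the clique number of $G_B$ and $\chi$. We use a projection argument familiar from index coding \cite{index,local}.

\begin{thm}\label{haemersthm}
If $\cS$ is nonempty and distinguishable, and $\chi(N[u])\ge s$ for every $u$, then $d\ge\eta(\overline{G_B})+s-1$.
\end{thm}

\begin{proof}
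Fix a frame. By Lemma~\ref{pivot}, each space $F_u^\perp\oplus\C a_u$ has dimension at most $d-s+1$. A generic linear map $\pi:\H_A\to\C^{d-s+1}$ is injective on all of these spaces. Choose a functional $\lambda_u$ that vanishes on $\pi(F_u^\perp)$ but not at $\pi(a_u)$. The matrix $[\lambda_u(\pi(a_v))]$ has nonzero diagonal entries and rank at most $d-s+1$. It vanishes on the edges of $G_B$ by \eqref{disjoint}.
\end{proof}

\begin{rmk}
{\rm
Three assertions in the arXiv version of \cite{chordal} have no counterpart above, because they fail as stated even at excess zero.

(a) Theorem~3 there rules out distinguishability when $\overline{G_B}$ has no simplicial vertex and $d=\eta_+(\overline{G_B})$, where $\eta_+$ is the positive semidefinite version of $\eta$. The standard basis of $\C^2\otimes\C^2$ is distinguishable, although $\overline{G_B}$ is a four-cycle and $\eta_+(\overline{G_B})=2$. This is why we take neighborhoods in $G_A$.

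(b) Theorem~4(2) there includes the assertion that $G_B$ has a clique of size $\chi$ when the excess is zero. However, every graph occurs as $G_B$ with excess zero: take an optimal coloring $c$ and put $\ket{a_v}=\ket{c(v)}$. The assertions in (a) and (b) do hold when $G_A=\overline{G_B}$.

(c) Theorem~4(4) there asserts that excess zero forces a chordal graph between $G_A$ and $\overline{G_B}$. Give Alice the eight states $\ket j$ and $(\ket j+\ket{j+1})/\sqrt2$ for $j\in\mathbb Z_4$, and let $G_B=\overline{G_A}$. The standard basis measurement is successful and $d=\chi=4$, but the last four states induce a four-cycle in $G_A$.
}
\end{rmk}

\section{LOCC and the Number of Messages}

We turn from the graphs to the cost of the protocol.

\begin{defn}
For a distinguishable set $\cS$, let $m(\cS)$ be the least number of outcomes of a successful POVM. Its elements may have any rank.
\end{defn}

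Thus $m(\cS)$ is the number of different messages that Alice must be able to send. One-way measurements with a bounded message alphabet are studied in \cite{dutra}, and the related problem of counting the outcomes of a joint measurement is studied in \cite{compatible}. The upper bound below starts from an observation used by Singal \cite{singal}: Alice's operators can be taken linearly independent, inside the space of operators that preserve orthogonality. We bound the dimension of that space by a coloring argument.

\begin{thm}\label{upper}
Every distinguishable set satisfies $m(\cS)\le d^2-\chi(\chi-1)$.
\end{thm}

\begin{proof}
By Carath\'eodory's theorem for cones, there is a frame $X$ whose operators $\kb xx$ are linearly independent over $\mathbb R$. Being Hermitian, they are also independent over $\C$. Let $\mathcal T$ be the span of the operators $\kb{a_u}{a_v}$ over all ordered pairs adjacent in $G_B$. Admissibility gives $\bra xT\ket x=0$ for all $x\in X$ and $T\in\mathcal T$. Hence $|X|\le d^2-\dim\mathcal T$.

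Choose a basis $x_1,\dots,x_d$ from $X$, and put $c(v)=\min\{j:v\in V_{x_j}\}$. This is a proper coloring of $G_B$. Let $Q$ be the graph on $\{1,\dots,d\}$ whose edges are the images under $c$ of the edges of $G_B$. Its chromatic number is at least $\chi$. In an optimal coloring of $Q$, any two color classes are joined by an edge, so $Q$ has at least $\binom\chi2$ edges.

Represent an operator $T$ by the matrix $[\bra{x_j}T\ket{x_l}]$. For $T=\kb{a_u}{a_v}$, the lexicographically first nonzero entry is in position $(c(u),c(v))$. Matrices whose first nonzero entries occupy distinct positions are linearly independent. Each edge of $Q$ supplies two positions, so $\dim\mathcal T\ge\chi(\chi-1)$.
\end{proof}

For the lower bound we construct states that have only finitely many admissible directions, chosen so that the corresponding projections span a large space. For $0<\epsilon<1$ and $\tau\in\{0,1\}^k$, let $y(\tau)\in\C^k$ be the solution of
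\begin{equation}\label{recursion}
y_l=\tau_l(1-i\epsilon y_{l-1}),\qquad l\in\mathbb Z_k .
\end{equation}
It exists and is unique, since the right side is a contraction in the maximum norm. Regard each $y_l$ as a function of $\tau$. Let $\mathcal A$ be the real span of the functions $1$, $\re y_l$ and $\im y_l$. Let $\mathcal B$ be the real span of $\mathcal A$ and the real and imaginary parts of all products $y_l\overline{y_m}$.

\begin{lem}\label{cube}
If $k\ge5$ and $\epsilon>0$ is sufficiently small, then $\dim\mathcal A=2k+1$ and $\dim\mathcal B\ge k^2+1$.
\end{lem}

\begin{proof}
We have $y_l=\tau_l-i\epsilon\tau_l\tau_{l-1}+O(\epsilon^2)$. Distinct squarefree monomials are linearly independent functions on $\{0,1\}^k$, and independence persists under small perturbations. As $\epsilon\to0$, the functions $1$, $\re y_l$ and $-\epsilon^{-1}\im y_l$ tend to the distinct monomials $1$, $\tau_l$ and $\tau_l\tau_{l-1}$. This proves the first claim.

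For the second, consider the $k^2+1$ functions
\[
1,\qquad\re y_l,\qquad\re(y_l\overline{y_m}),\qquad\epsilon^{-1}\im(y_l\overline{y_m}),
\]
with one ordering of each pair $l\ne m$. They tend to
\[
1,\qquad\tau_l,\qquad\tau_l\tau_m,\qquad c_{lm}=\tau_l\tau_m(\tau_{m-1}-\tau_{l-1}).
\]
It suffices to show that the cubic parts of the $c_{lm}$, after reducing by $\tau_l^2=\tau_l$, are independent. The monomial of a triple $J$ occurs in $c_{lm}$ exactly when $\{l,m\}=J\setminus\{p\}$ for some $p$ with $p,p+1\in J$.

Suppose $l$ and $m$ are not cyclically consecutive. As $k\ge5$, we may name them so that at least three forward steps are needed to go from $l$ to $m$. The triple $\{l,m-1,m\}$ then contains only one consecutive pair, so its monomial occurs in $c_{lm}$ and in none of the other functions. Hence these $c_{lm}$ have coefficient zero in any relation among the cubic parts. The remaining functions $c_{l,l+1}$ have cubic parts $-\tau_{l-1}\tau_l\tau_{l+1}$, and these monomials are distinct.
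\end{proof}

\begin{thm}\label{lower}
Let $c\ge2$ and $k\ge5$, and put $d=c+k$. There is a distinguishable set $\cS$ of $d+k$ orthonormal product states in $\C^d\otimes\C^{k+1}$ with $\chi=c$ and
\[
m(\cS)\ge d^2-\chi(\chi-1)-2k .
\]
\end{thm}

\begin{proof}
Fix $\epsilon$ as in Lemma~\ref{cube}. Write vectors of $\C^d$ as $z=(p,y)$ with $p\in\C^c$ and $y\in\C^k$. The vertices will be the $c+2k$ linear forms
\[
p_1,\dots,p_c,\qquad y_l,\qquad \ell_l=y_l+i\epsilon y_{l-1}-\sum_jp_j\qquad(l\in\mathbb Z_k).
\]
Give Bob the state $\ket k$ at every $p_j$, and the state $\ket l$ at both $y_l$ and $\ell_l$, for $0\le l<k$. Then $G_B$ is the disjoint union of a complete graph on $c$ vertices and $k$ edges, so $\chi=c$.

Let $Z$ be the set of nonzero $z$ at which the nonvanishing forms make up a stable set. This means that at most one $p_j$ is nonzero and that $y_l\ell_l=0$ for all $l$. The latter condition holds exactly when there is some $\tau\in\{0,1\}^k$ with
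\[
y_l=\tau_l\Bigl(\sum_jp_j-i\epsilon y_{l-1}\Bigr)\qquad\text{for all }l.
\]
If $p=0$, this forces $y=0$. By \eqref{recursion}, $Z$ therefore consists of the nonzero multiples of the finitely many vectors
\[
z_{j,\tau}=(e_j,y(\tau)),\qquad1\le j\le c,\quad\tau\in\{0,1\}^k .
\]
Those for which $\tau$ has at most one nonzero entry already span $\C^d$, since $y(\tau)=\tau$ for such $\tau$.

Let $D$ be the dimension of the real span of the operators $\kb{z_{j,\tau}}{z_{j,\tau}}$. It equals the dimension of the space of functions $(j,\tau)\mapsto\bra{z_{j,\tau}}K\ket{z_{j,\tau}}$, where $K$ is Hermitian. This space contains $\delta_{j,j_0}f(\tau)$ for every $j_0$ and every $f\in\mathcal A$. It also contains $\mathcal B$, regarded as functions that do not depend on $j$. The copy of $\mathcal B$ and the copies of $\mathcal A$ for $j_0=2,\dots,c$ form a direct sum. By Lemma~\ref{cube},
\[
D\ge k^2+1+(c-1)(2k+1)=d^2-c(c-1)-2k .
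\]

Choose positive weights $w_{j,\tau}$ such that
\[
\Omega=\sum_{j,\tau}w_{j,\tau}\kb{z_{j,\tau}}{z_{j,\tau}}
\]
is not in the span of fewer than $D$ of these operators. This only requires the weights to avoid finitely many proper subspaces. The operator $\Omega$ is positive definite. Write the form at vertex $v$ as $z\mapsto\bk{\lambda_v}{z}$, and let $\ket{a_v}$ be the normalization of $\Omega^{1/2}\ket{\lambda_v}$. The admissible vectors are then exactly the elements of $\Omega^{-1/2}Z$. In particular, the operators
\[
E_{j,\tau}=w_{j,\tau}\,\Omega^{-1/2}\kb{z_{j,\tau}}{z_{j,\tau}}\Omega^{-1/2}
\]
form a successful POVM. If $u$ and $v$ are adjacent in $G_B$, then $\bk{a_u}{a_v}=\sum_{j,\tau}\bra{a_u}E_{j,\tau}\ket{a_v}=0$, so the product states are orthonormal.

Finally, let $E$ be a nonzero element of any successful POVM. Its range is contained in the finitely many admissible lines, so it is one of those lines. Thus $E$ is a multiple of some $E_{j,\tau}$. Conjugating by $\Omega^{1/2}$, we see that a successful POVM with $m$ outcomes expresses $\Omega$ as a combination of at most $m$ of the operators $\kb{z_{j,\tau}}{z_{j,\tau}}$. Hence $m\ge D$.
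\end{proof}

\subsection{Examples}

\begin{exa}
{\rm
Take $c=2$ and $d\ge7$ in Theorem~\ref{lower}. We obtain $2d-2$ states in $\C^d\otimes\C^{d-1}$ whose Bob graph is a perfect matching, and for which
\[
(d-1)^2+1\le m(\cS)\le d^2-2 .
\]
Corollary~1 in the arXiv version of \cite{vector} asserts that a basis measurement, and hence $d$ messages, always suffices for distinguishable product states. An earlier example in \cite{upb} already uses five outcomes in dimension four for product states that local projective measurements cannot distinguish. The states here show that the worst case is $d^2-O(d)$.
}
\end{exa}

\begin{exa}
{\rm
Small values of $k$ are covered, up to a constant factor, by Example~\ref{bipartite} with $s=k+1\le\chi$. Any two non-orthogonal Alice states must both be possible after some outcome. In that example each stable set contains at most one edge of $G_A$, so $m(\cS)\ge(k+1)\chi$. The bound of Theorem~\ref{upper} equals $(2k+1)\chi+k^2$, which is less than three times this number. For $k=1$, one extra dimension raises the number of messages from $\chi$ to $2\chi$.
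}
\end{exa}

\section{Conclusions and Future Work}

The structure found in \cite{chordal} at minimum dimension weakens in a controlled way as the excess $k$ grows. When $d\ge4^{(k+2)^2}$, the neighborhood bound and the number of orthogonal Alice states each change by exactly a factor of $k+1$ in the worst case, up to rounding. When $\chi\ge2$ and $k\ge5$, the worst-case number of messages is determined to within $2k$.

We do not know whether the lower bounds on $d$ in Theorems~\ref{nbhd} and~\ref{alpha} are needed. Their exponential size comes entirely from Lemma~\ref{position}, and Theorem~\ref{haemersthm} shows that Corollary~\ref{dimension} needs no size condition when $\eta(\overline{G_B})=\chi$. It also remains to close the gap between Theorems~\ref{upper} and~\ref{lower}, and to decide how many messages are needed when a small error probability is allowed.

\end{document}
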